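# Distributed Fictitious Play in Potential Games for Bayesian Agents Whose Beliefs Need Not Merge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for distributed fictitious play under incomplete information assume that a separate process drives all beliefs about the state to a common limit. We remove this assumption for agents that share a prior, have perfect recall, and forecast payoffs by Bayes' rule. In every finite potential game, and under any flow of information, their histograms of past play almost surely form a Bayesian Nash equilibrium with vanishing error. In symmetric potential games on strongly connected networks, slightly smoothed best responses make the histograms merge and approach consensus Nash equilibria, even if agents see only their neighbors' actions. Suppose further that there are finitely many states and that the $n$ agents hold conditionally i.i.d. signals with linearly independent laws. Then the limits are $O(n^{-1/2})$-equilibria of the *realized* game, in root mean square. If the potential is also concave on consensus strategies, then with suitable smoothing the average histogram maximizes the realized per-agent potential over those strategies, with expected error $O(T^{-1/18}\log T+n^{-1/2})$ after $T$ rounds. The constant depends only on the number of actions, a Lipschitz constant of the payoffs, and the signal laws. It does not depend on the network.

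## I. Introduction

A team of agents acts repeatedly in an environment whose state is unknown. A potential function aligns their interests, but each agent holds private information and sees only a few of the others. We ask whether best response behavior leads such a team to an equilibrium, and whether that equilibrium is right for the state that actually occurred.

With complete information the classical method is fictitious play, in which agents best respond to histograms of past actions. It approaches equilibrium in potential games [2], and it can be run over a network [3]. Eksin and Ribeiro [1] extended it to an unknown state, assuming that an outside process brings all state beliefs to a common limit. Later robustness results allow errors that vanish [4], or give convergence to a neighborhood of equilibrium in near-potential games [5]. Other work supplies all agents with one public belief [6].

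Two questions remain. First, agents that learn from one another's actions need not reach a common belief, and lasting disagreement can make fictitious play cycle even when payoffs are identical. Second, the rule in [1] for agents that observe only their neighbors' actions does not converge to equilibrium as claimed. Section V gives examples of both failures.

The literature on Bayesian agents in networks does not assume that beliefs merge. With payoff externalities, it lets agents solve for a Bayesian equilibrium at every stage of a quadratic or supermodular game [7], [8]. Without externalities, it studies agreement [9], [10], aggregation of information in large networks [11], and the speed of learning from repeated signals [12]. Aggregation by exact best responders can fail on directed networks [11].

We keep the histograms of fictitious play and let each agent forecast its payoff against them by conditioning a common prior on what it has seen. No equilibrium is computed at any stage. For symmetric potential games on strongly connected networks, with slightly smoothed responses, observing neighbors' actions suffices to approach consensus equilibria (Theorem 1). These equilibria use the dispersed information as well as any additive estimator does, up to a constant (Theorem 2). With finitely many states, sufficiently informative independent signals and a concave potential, the team approaches the best consensus strategy for the realized state. It does so at a polynomial rate that is independent of the network, up to an error of order $n^{-1/2}$ (Theorem 3). In arbitrary potential games the histograms form a Bayesian Nash equilibrium with vanishing error (Theorem 4). When histograms are shared, this gives the main conclusion of [1] for Bayesian beliefs that never merge (Corollary 2).

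The proofs build on several known ideas. The ascent argument is from [2], and the use of an expected potential under a common prior goes back at least to [14]. Our central estimate, Lemma 2, is a quantitative form of the imitation principle [9], [10] for a target that the agents' own play keeps moving. It bounds belief revisions by second moments, as in [16]. Conditioning on common knowledge is Aumann's device [15]. The passage from agreement to accuracy has precedents in [11], [17] and, along paths of regression learners, in [13]. That noisy choices can prevent herding is known from sequential models [18].

**Notation:** $\triangle$ is the set of distributions on the action set, $|\cdot|$ is the Euclidean norm, and $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$. The value of the constant $C$ may change between occurrences.

## II. Multi-agent systems with private information

Agents $i=1,\dots,n$, with $n\ge2$, choose actions $a_{it}\in\{1,\dots,m\}$ at times $t=1,2,\dots$. The state $\theta$ is drawn once from a standard Borel space $\Theta$. The payoffs $u_i(a,\theta)\in[0,1]$ are measurable and extend multilinearly to mixed strategies. There is a bounded measurable potential $u$, meaning that

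$$u_i(a_i,a_{-i},\theta)-u_i(a_i',a_{-i},\theta)=u(a_i,a_{-i},\theta)-u(a_i',a_{-i},\theta).\tag{1}$$

Writing "$;\mu$" in place of "$,\theta$" denotes integration against a distribution $\mu$ on $\Theta$. The game with payoffs $u_i(\cdot\,;\mu)$ is $\Gamma(\mu)$, and its set of Nash equilibria is $K(\mu)$.

All random variables are defined on one probability space, whose law is the *common prior*. Before acting at time $t$, agent $i$ knows a $\sigma$-field $\mathcal F_{it}$. These $\sigma$-fields increase with $t$ and contain the null sets and the agent's own past actions. They may also contain signals, messages or realized payoffs, with any dependence on past play. Let $\mathcal F_i=\sigma(\bigcup_t\mathcal F_{it})$. The conditional laws of $\theta$ given $\mathcal F_{it}$ and $\mathcal F_i$ are $\mu_{it}$ and $\mu_i$. We do not assume that $\mu_i=\mu_j$.

Agent $i$ selects an $\mathcal F_{it}$-measurable strategy $q_{it}\in\triangle$. Let $\mathcal H_t$ be generated by $\theta$ and $\mathcal F_{1t},\dots,\mathcal F_{nt}$. Given $\mathcal H_t$, the actions are independent with laws $q_{it}$. If $\Psi(a)$ denotes the unit vector of action $a$, then

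$$\mathbb E[Y\cdot\Psi(a_{it})]=\mathbb E[Y\cdot q_{it}]\quad\text{for bounded $\mathcal H_t$-measurable }Y.\tag{2}$$

The histogram of agent $i$ starts from any $\mathcal F_{i1}$-measurable $f_{i1}\in\triangle$ and follows

$$f_{i,t+1}=f_{it}+\tfrac1t\big(\Psi(a_{it})-f_{it}\big).\tag{3}$$

We write $f_t=(f_{1t},\dots,f_{nt})$ and $\bar f_t=\frac1n\sum_if_{it}$.

**Remark 1.** The rules below are forward recursions, since the law of the past determines each forecast. They do require agents to know the model, including the network, and exact Bayesian inference on networks can be computationally hard [19]. We make no claim about its cost. Section III-C gives an inexpensive alternative with weaker guarantees.

## III. Bayesian fictitious play in symmetric potential games

In a symmetric game, every payoff is the same function of the state, the agent's own action and the unordered list of other actions. For $x\in\triangle$, form the vector of payoffs $u_i(a,x,\dots,x,\theta)$, $a=1,\dots,m$, and subtract its mean entry. Call the result $U(x,\theta)$. Its entries sum to zero and differ by at most one. By (1), it is the gradient along $\triangle$ of

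$$\Phi(x,\theta)=u(x,\dots,x,\theta)/n.$$

Let $L$ be a Lipschitz constant of $U(\cdot,\theta)$ for all $\theta$. If one agent's action changes another's payoff by at most $\lambda/n$, we can take $L=m\lambda$ for every $n$. Define the gap

$$G(x;\mu)=\max_aU_a(x;\mu)-U(x;\mu)\cdot x,\tag{4}$$

and write $G(x,\theta)$ when $\mu$ is the point mass at $\theta$. The consensus profile $(x,\dots,x)$ is an $\epsilon$-equilibrium of $\Gamma(\mu)$ exactly when $G(x;\mu)\le\epsilon$.

As in [1], [3], agents evaluate actions against the average histogram. They need not observe either $\theta$ or $\bar f_t$, so they use the forecast

$$v_{it}=\mathbb E[X_t\mid\mathcal F_{it}],\qquad X_t=U(\bar f_t,\theta).\tag{5}$$

For a fixed $0<\alpha<1/2$, they play

$$q_{it}=\arg\max_{q\in\triangle}\Big\{v_{it}\cdot q+\eta_t\sum_a\log q_a\Big\},\qquad\eta_t=t^{-\alpha}.\tag{6}$$

This is a smoothed best response [20] with Harsanyi's logarithmic perturbation [21]. By Lemma 1, it loses at most $m\eta_t$ relative to an exact best response to the forecast.

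### A. Convergence

Let $\mathcal N_i$ be the set of agents that $i$ observes.

**Assumption 1.** The directed observation network is strongly connected, and $a_{jt}$ is $\mathcal F_{i,t+1}$-measurable whenever $j\in\mathcal N_i$.

**Theorem 1.** *Let agents follow (5)–(6) in a symmetric potential game, under Assumption 1. Then almost surely, for all $i$ and $j$,*

$$|f_{it}-\bar f_t|\to0,\qquad|U(\bar f_t;\mu_i)-U(\bar f_t;\mu_j)|\to0,\qquad G(\bar f_t;\mu_i)\to0.\tag{7}$$

*In particular, every limit point of $f_t$ is a consensus Nash equilibrium of each of $\Gamma(\mu_1),\dots,\Gamma(\mu_n)$.*

*Proof:* See Appendix B.

The agents may disagree about the state forever, but they come to agree on the payoff differences that matter along their path of play. To measure the accuracy of this agreement, write

$$U(x,\theta)=U_0(x)+A(x)\phi(\theta),\tag{8}$$

where $\phi:\Theta\to\mathbb R^p$ is bounded and measurable, and $A$ is continuous with operator norm at most $M$. Such a representation always exists, with $\phi$ the payoff table.

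**Theorem 2.** *In the setting of Theorem 1, let $\mathcal G$ be any $\sigma$-field containing $\mathcal F_1,\dots,\mathcal F_n$, and let $\hat\mu$ be the law of $\theta$ given $\mathcal G$. For any square-integrable $\mathcal F_i$-measurable vectors $z_i$,*

$$\Big\|\limsup_{t\to\infty}G(\bar f_t;\hat\mu)\Big\|_2\le\sqrt2\,M\,\Big\|\mathbb E[\phi(\theta)\mid\mathcal G]-\sum_iz_i\Big\|_2.\tag{9}$$

*Proof:* See Appendix C.

If the pooled posterior mean of $\phi$ is a sum of privately known terms, the limits are therefore exact equilibria under pooled information. This happens, for example, when $\phi(\theta)=\theta$ has a beta prior and each agent receives one conditionally independent Bernoulli$(\theta)$ signal. For comparison with the realized state we use the following condition.

**Assumption 2.** The set $\Theta$ is finite. At time 1, agent $i$ knows a signal $s_i$. Given $\theta$, the signals are independent with common law $\pi_\theta$. The measures $\pi_\theta$, $\theta\in\Theta$, are linearly independent.

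With two states, linear independence just means that the two laws differ. In general, it makes the map $\psi\mapsto(\int\psi\,d\pi_\theta)_\theta$ from bounded measurable functions to $\mathbb R^\Theta$ surjective. Hence there are bounded functions $\psi_\vartheta$ with

$$\mathbb E[\psi_\vartheta(s_i)\mid\theta]=\mathbf 1\{\theta=\vartheta\}.\tag{10}$$

**Corollary 1.** *In the setting of Theorem 1, suppose the agents know estimates of $\phi(\theta)$ that are unbiased and independent given $\theta$, each with mean squared error at most $\sigma^2$. Then*

$$\big\|\limsup_tG(\bar f_t,\theta)\big\|_2\le\sqrt2\,M\sigma/\sqrt n.$$

*Under Assumption 2 the left side is at most $C/\sqrt n$, where $C$ depends only on $m$ and the signal laws.*

*Proof:* In (9), let $\mathcal G$ contain $\theta$, and let $z_i$ be agent $i$'s estimate divided by $n$. Under Assumption 2, take $\phi$ to be the indicator vector of the state, so that $M=\sqrt{m|\Theta|}$ suffices, and use (10). ∎

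The first part covers the beauty contest game of [1], where $\phi(\theta)=\theta$ and the signals are unbiased.

### B. Rates that do not depend on the network

The next theorem bounds the performance after finitely many rounds, whatever the diameter of the network.

**Theorem 3.** *Let agents follow (5)–(6) in a symmetric potential game, under Assumptions 1 and 2. Put*

$$\beta_T=T^{-\gamma}\log T+n^{-1/2},\qquad\gamma=\min\{\alpha,(1-2\alpha)/16\}.$$

*There is a constant $C$, depending only on $m$, $L$, $\alpha$ and the signal laws, such that the following hold for all $T\ge2$.*

*(a) For every agent $i$ and all maps $x_t:\Theta\to\triangle$,*

$$\frac1T\sum_{t=1}^T\mathbb E\big[X_t\cdot(x_t(\theta)-q_{it})\big]\le C\beta_T.\tag{11}$$

*(b) If $\Phi(\cdot,\theta)$ is concave for every $\theta$, then*

$$\mathbb E\Big[\max_{x\in\triangle}\Phi(x,\theta)-\Phi(\bar f_{T+1},\theta)\Big]\le C\beta_T.\tag{12}$$

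*(c) Suppose the initial histograms are deterministic and each agent is linked, in either direction, to at most $d$ others. Suppose also that each agent knows only its signal and the past actions of itself and the agents it observes. Then, without concavity,*

$$\min_{t\le T}\mathbb E\,G(\bar f_t,\theta)\le C\Big(\frac1{\log T}+\frac{(d+1)^T}{\sqrt n}\Big).\tag{13}$$

*On undirected networks, $16$ can be replaced by $8$ in the definition of $\gamma$.*

*Proof:* See Appendix D.

The choice $\alpha=1/18$ gives $\gamma=1/18$. On undirected networks, $\alpha=1/10$ gives $\gamma=1/10$.

By (a), every agent does nearly as well against the average histogram as an outsider who is told the state. Part (b) applies, for instance, to symmetric congestion games in which each agent picks one resource whose cost increases with its load. Part (c) shows that, for fixed $m$, $L$ and signal laws, sufficiently large networks of bounded degree reach an approximate equilibrium of the realized game within a time independent of their size.

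### C. Beliefs that are not Bayesian

On undirected networks, the action sharing rule of [1] can also be repaired without a prior and without inference. Let $\tilde\mu_{it}$ be arbitrary state beliefs. For $t\ge2$, let agent $i$ play

$$a_{it}\in\arg\max_a\Big[U(f_{it};\tilde\mu_{it})+\sqrt t\sum_{j\in\mathcal N_i}(f_{jt}-f_{it})\Big]_a.\tag{14}$$

**Proposition 1.** *Consider a symmetric potential game on a connected undirected network. Suppose there are distributions $\tilde\mu_i$ with $\sum_t\mathrm{TV}(\tilde\mu_{it},\tilde\mu_i)/t<\infty$ for every $i$, where $\mathrm{TV}$ is total variation distance. Let $\bar\mu=\frac1n\sum_i\tilde\mu_i$. Under (14), $|f_{it}-\bar f_t|\to0$ and $G(\bar f_t;\bar\mu)\to0$.*

*Proof:* See Appendix E.

The growing penalty is borrowed from conditional gradient methods [22]. A consensus penalty for congestion games appears in [23].

## IV. Bayesian fictitious play in general potential games

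Without symmetry, agents evaluate actions against the individual histograms. In this section, set

$$v_{it}(a)=\mathbb E[u_i(a,f_{-it},\theta)\mid\mathcal F_{it}],\qquad g_{it}=\max_av_{it}(a)-v_{it}\cdot f_{it}.\tag{15}$$

Since $f_{it}$ is $\mathcal F_{it}$-measurable, $f_t$ is a strategy profile of the Bayesian game with information $(\mathcal F_{1t},\dots,\mathcal F_{nt})$. In that game, $g_{it}$ is the most that agent $i$ can expect to gain by deviating.

### A. Convergence

The next theorem needs no smoothing and no assumption on the network or the signals.

**Theorem 4.** *In any potential game, suppose that $v_{it}\cdot q_{it}\ge\max_av_{it}(a)-\epsilon_t$, where the numbers $\epsilon_t\ge0$ satisfy $\sum_t\epsilon_t/t<\infty$. Then $g_{it}\to0$ almost surely for every $i$.*

If agents can track the histograms, their play ends up looking as if they held a common belief.

**Corollary 2.** *In any potential game, suppose agent $i$ has $\mathcal F_{it}$-measurable estimates $\nu^i_t\in\triangle^n$ with $|\nu^i_t-f_t|\le\epsilon_t$, for numbers $\epsilon_t\to0$ with $\sum_t\epsilon_t/t<\infty$. Let $a_{it}$ maximize $u_i(\cdot,\nu^i_{-it};\mu_{it})$. Let $\mu$ be the law of $\theta$ given $\bigcap_i\mathcal F_i$. Then the distance from $f_t$ to $K(\mu)$ tends to zero almost surely.*

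*Proofs:* See Appendix F.

The histogram sharing protocol of [1, Lemma 6] provides $\epsilon_t=O(\log t/t)$ on strongly connected networks. For Bayesian state beliefs, that algorithm therefore converges with no assumption that beliefs merge.

## V. Examples

Where necessary, payoffs in these examples are rescaled to $[0,1]$.

### A. Averaging the neighbors' histograms fails

The action sharing rule of [1] lets each agent best respond as if everyone followed the average histogram of its neighbors. Take the triangles $\{1,2,3\}$ and $\{4,5,6\}$, joined by the edge $\{3,4\}$. There are two actions, and

$$u_i(a,\theta)=\tfrac15\#\{j\ne i:a_j=a_i\}+\theta\,\mathbf 1\{a_i=1\}.$$

All initial histograms are uniform. At time 1, the first triangle believes $\theta=1/10$ and the second believes $\theta=-1/10$. Afterwards everyone believes $\theta=1/10$.

The triangles start with actions 1 and 2, respectively. From then on, action 1 is preferred exactly when its frequency exceeds $9/20$. Agents in the first triangle see a frequency of at least $2/3$, and those in the second see at most $1/3$. Nobody ever switches, so the population frequency stays at $1/2$. The consensus equilibria have frequencies $0$, $9/20$ and $1$. Thus Theorem 1 and Lemma 5 in the February 2016 version of [1] are false as stated.

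### B. The role of the hypotheses

*Inference and the common prior.* Let $(A,B)$ be Shapley's bimatrix game, in which fictitious play cycles from suitable initial histograms [24]. Give two agents the common payoff $\theta_1A+\theta_2B$, where $\theta_1,\theta_2$ are independent uniform signs and agent $i$ knows $\theta_i$. If they draw no inference from actions, then at $\theta=(1,1)$ they play Shapley's game. They also do so without a common prior, if one is certain that the payoff is $A$ and the other that it is $B$.

*Smoothing.* Let the payoff be $\mathbf 1\{a_i=\theta\}$, with $\theta\in\{1,2\}$ and prior probability $0.9$ on state 1. Give each agent one independent signal that is correct with probability $2/3$. Exact best responders who otherwise see only actions play 1 forever. So Corollary 1 and Theorem 3 fail without smoothing.

*Linear independence.* Suppose $\sum_\theta c_\theta\pi_\theta=0$, with $c\ne0$ and $|c_\theta|\le1/2$. Take a uniform prior and two actions paying $1/2+c_\theta$ and $1/2$. Then $\mathbb E[c_\theta\mid s_i]=0$. If agents see only their signals and actions, then by induction they mix uniformly and their actions reveal nothing. The left side of (12) equals $\mathbb E|c_\theta|/2$ for all $n$ and $T$. Linear independence is therefore necessary for (12) to hold for all priors and games.

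*The order $n^{-1/2}$.* Let action 1 pay $\theta$, and let action 2 pay the fraction of other agents choosing action 1. Let $\theta$ be uniform on $[1/4,3/4]$, with conditionally independent Bernoulli$(\theta)$ signals. If $x$ is the probability of action 1, then $G(x,\theta)\ge|x-\theta|/4$. Every estimator based on the $n$ signals has mean squared error at least a constant times $1/n$ [26]. Even a planner who sees all signals cannot improve the order of the first bound in Corollary 1.

## VI. Conclusion

For Bayesian agents with a common prior, fictitious play in potential games needs no separate agreement process. In symmetric games on strongly connected networks, slightly smoothed actions carry enough information to coordinate the team. With the signals of Assumption 2 they also aggregate what it knows, and for concave potentials they do so at a rate independent of the network. Our equilibrium conclusions concern histograms, not the strategy played at a given time. We do not claim that the time exponents are optimal.

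## Appendix A. Intermediate results

Let $S_\eta(v)=\max_{q\in\triangle}\{v\cdot q+\eta\sum_a\log q_a\}$ and $c=1/(4(m+1)^2)$.

**Lemma 1.** *Let $0<\eta\le1$. Let $v$ and $v'$ each have entries that sum to zero and differ by at most one, and let $q$ and $q'$ be the corresponding maximizers. Then $v\cdot q\ge\max_av_a-m\eta$, and*

$$v\cdot q\ge S_\eta(v)\ge\max_av_a-m\eta\log\big(e(m+1)/\eta\big),\tag{16}$$

$$c\eta\big(|q-q'|^2+|v-v'|^2\big)\le S_\eta(v)-S_\eta(v')+(v'-v)\cdot q'.\tag{17}$$

*Proof:* The first order condition is $v_a+\eta/q_a=\lambda$ for all $a$. Multiplying by $q_a$ and summing gives $v\cdot q+m\eta=\lambda>\max_av_a$. Also $\eta/q_a=\lambda-v_a\le m+1$, so $q_a\ge\eta/(m+1)$. These facts give the first claim and (16).

Put $r_a=q'_a/q_a$. By the first order condition, the right side of (17) equals $\eta\sum_a(r_a-1-\log r_a)$. The elementary bound $r-1-\log r\ge(r-1)^2/(2\max\{1,r\})$ shows that this is at least

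$$\frac\eta2\sum_a\frac{(q_a-q_a')^2}{q_a\max\{q_a,q_a'\}}=\frac1{2\eta}\sum_aw_a^2\,q_a'\min\{q_a,q_a'\},\qquad w_a=\frac\eta{q_a'}-\frac\eta{q_a}.$$

The first expression is at least $\eta|q-q'|^2/2$. The second is at least $\eta|w|^2/(2(m+1)^2)$. Finally, $v-v'$ is the orthogonal projection of $w$ onto the vectors with zero sum, so $|w|\ge|v-v'|$. Averaging the two bounds gives (17). ∎

For a horizon $T\ge2$, write $\langle Y_t\rangle=\frac1T\sum_{t\le T}\mathbb EY_t$. For the process (5)–(6), define

$$V_i=\langle S_{\eta_t}(v_{it})\rangle,\qquad D_{ij}=\big\langle|q_{it}-q_{jt}|^2+|v_{it}-v_{jt}|^2\big\rangle^{1/2}.$$

**Lemma 2.** *Under Assumption 1, there is $C_0$, depending only on $m$ and $L$, such that for $j\in\mathcal N_i$,*

$$c\eta_TD_{ij}^2\le V_i-V_j+\rho,\qquad\rho=C_0\sqrt{\log T/T}.\tag{18}$$

*Proof:* By (17) and $\eta_t\ge\eta_T$, it suffices to show that $\langle(v_{jt}-v_{it})\cdot q_{jt}\rangle\le\rho$. By (3), $|X_{t+1}-X_t|\le\sqrt2L/t$. Agent $j$ knows $q_{jt}$ at time $t$, and agent $i$ knows $a_{jt}$ at time $t+1$. Together with (2), this gives

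$$\begin{aligned}\mathbb E[(v_{jt}-v_{it})\cdot q_{jt}]&=\mathbb E[(X_t-v_{it})\cdot\Psi(a_{jt})]\\&=\mathbb E[(X_t-X_{t+1}+v_{i,t+1}-v_{it})\cdot\Psi(a_{jt})]\\&\le\sqrt2L/t+\mathbb E|v_{i,t+1}-v_{it}|.\end{aligned}$$

The tower property gives $\mathbb E[v_{it}\cdot(v_{i,t+1}-v_{it})]=\mathbb E[v_{it}\cdot(X_{t+1}-X_t)]$. Since $|v_{it}|\le\sqrt m$,

$$\mathbb E|v_{i,t+1}-v_{it}|^2\le\mathbb E|v_{i,t+1}|^2-\mathbb E|v_{it}|^2+2\sqrt{2m}\,L/t.$$

The sum over $t\le T$ is at most $m+2\sqrt{2m}\,L(1+\log T)$. The Cauchy–Schwarz inequality completes the proof. ∎

We will write

$$\delta=\big(\rho/(c\eta_T)\big)^{1/2}\le C\,T^{-(1-2\alpha)/4}(\log T)^{1/4}.$$

**Lemma 3.** *Let $(\mathcal E_t)$ be a filtration. Let $Y_t(a)$, $a=1,\dots,m$, be bounded random variables, not necessarily adapted, with $|Y_{t+1}(a)-Y_t(a)|\le\kappa/t$ for a constant $\kappa\ge1$. Suppose $g_t=\max_a\mathbb E[Y_t(a)\mid\mathcal E_t]$ lies in $[0,1]$ and $\sum_t\mathbb Eg_t/t<\infty$. Then $g_t\to0$ almost surely.*

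*Proof:* The process $R_t=\sum_{s\ge t}\mathbb E[g_s\mid\mathcal E_t]/s$ is a nonnegative supermartingale whose mean tends to zero. Hence $R_t\to0$ almost surely. For $s\ge t$, Jensen's inequality gives

$$\mathbb E[g_s\mid\mathcal E_t]\ge\max_a\mathbb E[Y_s(a)\mid\mathcal E_t]\ge g_t-\kappa(s-t)/t.$$

At least $tg_t/(2\kappa)$ indices satisfy $0\le s-t\le tg_t/(2\kappa)$, and each contributes at least $g_t/(4t)$ to $R_t$. Thus $g_t^2\le8\kappa R_t$. ∎

Finally, let $\bar q_t=\frac1n\sum_iq_{it}$. Since $U$ is the $L$-Lipschitz gradient of $\Phi$, (2) and (3) give

$$\mathbb E\Phi(\bar f_{t+1},\theta)-\mathbb E\Phi(\bar f_t,\theta)\ge\frac1t\,\mathbb E[X_t\cdot(\bar q_t-\bar f_t)]-\frac L{t^2}.\tag{19}$$

## Appendix B. Proof of Theorem 1

Every edge lies on a directed cycle of length at most $n$. Summing (18) around that cycle cancels the values $V_i$, so $D_{ij}^2\le n\delta^2$ on every edge. By the triangle inequality, $D_{ij}\le n^{3/2}\delta$ for all pairs.

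The squares of these bounds are summable over $T=2^k$. Hence, almost surely,

$$\frac1T\sum_{t\le T}\big(|q_{it}-q_{jt}|^2+|v_{it}-v_{jt}|^2\big)\to0\tag{20}$$

along powers of two. Since the terms are nonnegative, this holds along all $T$. The bounded martingale differences $\Psi(a_{it})-q_{it}$ have averages tending to zero almost surely. The first limit in (7) follows.

Next,

$$|v_{it}-U(f_{it};\mu_{it})|\le L\,\mathbb E\big[|\bar f_t-f_{it}|\;\big|\;\mathcal F_{it}\big]\to0.$$

Here we use the following form of dominated convergence [25]: if uniformly bounded variables $Y_t$ tend to zero almost surely, then so do their conditional expectations along a filtration. The coefficients of the polynomial $U(\cdot\,;\mu_{it})$ are bounded martingales, so it converges uniformly to $U(\cdot\,;\mu_i)$. Therefore

$$v_{it}-U(\bar f_t;\mu_i)\to0\quad\text{almost surely.}\tag{21}$$

By (20) and (21), the time averages of $h_t=|U(\bar f_t;\mu_i)-U(\bar f_t;\mu_j)|$ tend to zero. Also $|h_{t+1}-h_t|\le C/t$. If $h_t\ge\epsilon$, then $h_s\ge\epsilon/2$ for $t\le s\le(1+\epsilon/(2C))t$, which is impossible for large $t$. This proves the second limit.

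For the third, let $g_{it}=\max_av_{it}(a)-v_{it}\cdot f_{it}$. Agent $i$ knows both $q_{it}$ and $f_{it}$, so Lemma 1 gives

$$\mathbb E[X_t\cdot(\bar q_t-\bar f_t)]=\frac1n\sum_i\mathbb E[v_{it}\cdot(q_{it}-f_{it})]\ge\frac1n\sum_i\mathbb Eg_{it}-m\eta_t.$$

Since $\Phi$ is bounded, (19) implies $\sum_t\mathbb Eg_{it}/t<\infty$. Lemma 3, with $Y_t(a)=X_t(a)-X_t\cdot f_{it}$ and $\mathcal E_t=\mathcal F_{it}$, gives $g_{it}\to0$. Now (21) and the first limit give $G(\bar f_t;\mu_i)\to0$. ∎

## Appendix C. Proof of Theorem 2

Consider the random subspace $N=\{w\in\mathbb R^p:A(\bar f_t)w\to0\}$. Let $Q$ be the orthogonal projection onto $N^\perp$. By (7), replacing $\bar f_t$ by $f_{it}$ leaves $N$ unchanged. Thus, for every $i$,

$$|Qw|=\sup_{k\in\mathbb N}\ \inf_{w'\in\mathbb Q^p}\Big\{|w-w'|+k\limsup_t|A(f_{it})w'|\Big\},$$

and polarization shows that $Q$ is $\mathcal F_i$-measurable.

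Put $\phi_i=\mathbb E[\phi(\theta)\mid\mathcal F_i]$ and $\hat\phi=\mathbb E[\phi(\theta)\mid\mathcal G]$. The second limit in (7) says that $\phi_i-\phi_j\in N$. So $Z=Q(\hat\phi-\phi_i)$ does not depend on $i$, and $\mathbb E[Z\mid\mathcal F_i]=0$ for every $i$. Consequently $Z$ is orthogonal in $L^2$ to $\phi_1$ and to each $z_i$, and

$$\|Z\|_2^2=\mathbb E[Z\cdot(\hat\phi-\phi_1)]=\mathbb E\Big[Z\cdot\Big(\hat\phi-\sum_iz_i\Big)\Big].$$

Hence $\|Z\|_2\le\|\hat\phi-\sum_iz_i\|_2$. By the definition of $N$,

$$U(\bar f_t;\hat\mu)-U(\bar f_t;\mu_1)=A(\bar f_t)Z+o(1).$$

Since $|\Psi(a)-\bar f_t|\le\sqrt2$ and $G(\bar f_t;\mu_1)\to0$, we get $\limsup_tG(\bar f_t;\hat\mu)\le\sqrt2M|Z|$. This proves (9). ∎

## Appendix D. Proof of Theorem 3

All constants in this appendix depend only on $m$, $L$, $\alpha$ and the signal laws. The idea is that agents near the worst-performing agent must nearly agree, and that agreement among many agents with independent signals forces good performance.

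*Part (a).* The left side of (11) is at most one, so we may assume $\delta\le1$. Put $V^*=\langle X_t\cdot x_t(\theta)\rangle$ and

$$\xi_{jt}=x_t(\theta)-\sum_\vartheta\psi_\vartheta(s_j)\,x_t(\vartheta).$$

These vectors are bounded by a constant $\sigma$. Given $\theta$, they are independent across $j$ and, by (10), have mean zero. For every fixed set $B$ of agents, therefore,

$$\mathbb E\Big|\sum_{j\in B}\xi_{jt}\Big|^2\le\sigma^2|B|.\tag{22}$$

By (16), $V_j\ge\langle v_{jt}\cdot x_t(\theta)\rangle-b$, where $b=CT^{-\alpha}\log T$. The forecast error $X_t-v_{jt}$ is orthogonal to bounded functions of $s_j$. Hence

$$V^*-V_j\le b+\langle(X_t-v_{jt})\cdot\xi_{jt}\rangle.\tag{23}$$

Let $i_0$ minimize $V_i$, and fix $1\le k\le n$. There is a walk $i_0,\dots,i_r$, with $i_{h+1}\in\mathcal N_{i_h}$ and $r\le k^2$, that visits exactly $k$ distinct agents. Indeed, once $k'<n$ agents have been visited, a shortest path to an unvisited agent has at most $k'$ edges. On an undirected network, depth-first search gives $r\le2k$.

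Summing (18) over the first $l$ edges gives

$$c\eta_T\sum_{h<l}D_{i_hi_{h+1}}^2\le V_{i_0}-V_{i_l}+l\rho.$$

The left side is nonnegative, and $V_{i_0}\le V_{i_r}$. Using these two facts and Cauchy–Schwarz,

$$V_{i_l}\le V_{i_0}+r\rho\quad(l\le r),\qquad\sum_{h<r}D_{i_hi_{h+1}}\le r\delta.\tag{24}$$

Let $B$ be the set of visited agents, and let $B_h$ contain those first visited after step $h$. Telescoping along the walk,

$$\sum_{j\in B}(X_t-v_{jt})\cdot\xi_{jt}=(X_t-v_{i_0t})\cdot\sum_{j\in B}\xi_{jt}+\sum_{h<r}(v_{i_ht}-v_{i_{h+1}t})\cdot\sum_{j\in B_h}\xi_{jt}.$$

By (22), (24) and Cauchy–Schwarz, applying $\langle\cdot\rangle$ to the right side gives at most $\sigma\sqrt k\,(2\sqrt m+r\delta)$. Averaging (23) over $B$ and using (24) yields

$$V^*-V_{i_0}\le b+r\rho+\sigma(2\sqrt m+r\delta)/\sqrt k.$$

Take $k=\min\{n,\lfloor\delta^{-1/2}\rfloor\}$. Then $r\delta\le1$ and $r\rho\le\delta$, so

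$$V^*-V_{i_0}\le C\big(b+\delta^{1/4}+n^{-1/2}\big)\le C\beta_T.$$

On undirected networks, $k=\min\{n,\lfloor1/\delta\rfloor\}$ replaces $\delta^{1/4}$ by $\delta^{1/2}$. Finally, (16) gives $\langle X_t\cdot q_{it}\rangle=\langle v_{it}\cdot q_{it}\rangle\ge V_i\ge V_{i_0}$ for every $i$. This proves (11).

For the remaining parts, put $e_t=\mathbb E[X_t\cdot(x_t(\theta)-\bar q_t)]$. By (a), $\sum_{t\le T}e_t\le CT\beta_T$ for every $T\ge2$.

*Part (b).* Let $x_t(\theta)$ maximize $\Phi(\cdot,\theta)$, and put $W_t=\mathbb E[\max_x\Phi(x,\theta)-\Phi(\bar f_t,\theta)]$. Concavity gives $\mathbb E[X_t\cdot(x_t(\theta)-\bar f_t)]\ge W_t$. By (19),

$$tW_{t+1}\le(t-1)W_t+e_t+L/t.$$

Summing over $t\le T$ proves (12).

*Part (c).* Generate each agent's actions from its own independent sequence of uniform variables. By induction, $f_{it}$ is a function of the signals and sequences of agents within distance $t$ of $i$. Given $\theta$ and for $t\le T$, it is therefore independent of $f_{jt}$ for all but at most $(d+1)^{2T}$ agents $j$. With $y_t(\theta)=\mathbb E[\bar f_t\mid\theta]$, we get

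$$\|\bar f_t-y_t(\theta)\|_2\le(d+1)^T/\sqrt n.$$

Let $x_t(\theta)$ be the unit vector of a largest entry of $U(y_t(\theta),\theta)$. Then

$$X_t\cdot(x_t(\theta)-\bar f_t)\ge G(\bar f_t,\theta)-\sqrt2L\,|\bar f_t-y_t(\theta)|.$$

Let $H=\sum_{t\le T}1/t$. Summation by parts and (a) give $\sum_{t\le T}e_t/t\le C+CH/\sqrt n$. The values of $\Phi(\cdot,\theta)$ differ by at most one, so summing (19) gives

$$\sum_{t\le T}\frac{\mathbb E\,G(\bar f_t,\theta)}t\le C+\frac{CH(d+1)^T}{\sqrt n}.$$

Dividing by $H\ge\log T$ proves (13). ∎

## Appendix E. Proof of Proposition 1

Constants here may depend on the game and the network. Let $J_t$ be the sum of $|f_{it}-f_{jt}|^2$ over the edges, and let $\tau_t=\max_i\mathrm{TV}(\tilde\mu_{it},\tilde\mu_i)$. Define

$$\Lambda_t=\sum_i\Phi(f_{it};\tilde\mu_i)-\tfrac12\sqrt t\,J_t.$$

Its gradient with respect to $f_{it}$ is $w_{it}=U(f_{it};\tilde\mu_i)+\sqrt t\sum_{j\in\mathcal N_i}(f_{jt}-f_{it})$. A Taylor expansion, with $\sqrt{t+1}-\sqrt t\le1/(2\sqrt t)$, gives

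$$\Lambda_{t+1}-\Lambda_t\ge\frac1t\sum_iw_{it}\cdot(\Psi(a_{it})-f_{it})-\frac{J_t}{4\sqrt t}-Ct^{-3/2}.$$

Let $a^*$ maximize $U_a(\bar f_t;\bar\mu)$. By (14), replacing every $a_{it}$ by $a^*$ increases the sum by at most $C\tau_t$. After this replacement, the penalty terms add up to $\sqrt t\,J_t$. Connectivity gives $|f_{it}-\bar f_t|\le C\sqrt{J_t}$. The original sum is thus at least

$$nG(\bar f_t;\bar\mu)+\sqrt t\,J_t-C\sqrt{J_t}-C\tau_t.$$

Since $C\sqrt{J_t}\le\sqrt t\,J_t/4+C^2/\sqrt t$, we obtain

$$\Lambda_{t+1}-\Lambda_t\ge\frac{nG(\bar f_t;\bar\mu)}t+\frac{J_t}{2\sqrt t}-Ct^{-3/2}-\frac{C\tau_t}t.$$

As $\Lambda_t$ is bounded above, $\sum_t(G(\bar f_t;\bar\mu)+J_t)/t<\infty$. The numerator is bounded and has increments $O(1/t)$. It tends to zero by the deterministic case of Lemma 3, after rescaling. ∎

## Appendix F. Proofs of Theorem 4 and Corollary 2

*Theorem 4.* By multilinearity and (1),

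$$u(f_{t+1},\theta)-u(f_t,\theta)\ge\frac1t\sum_i\big[u_i(a_{it},f_{-it},\theta)-u_i(f_t,\theta)\big]-\frac C{t^2}.$$

Apply (2) to the $i$th bracket and then condition on $\mathcal F_{it}$. Its expectation is

$$\mathbb E[v_{it}\cdot(q_{it}-f_{it})]\ge\mathbb Eg_{it}-\epsilon_t.$$

Since $u$ is bounded, $\sum_t\mathbb Eg_{it}/t<\infty$. Apply Lemma 3 with $Y_t(a)=u_i(a,f_{-it},\theta)-u_i(f_t,\theta)$ and $\mathcal E_t=\mathcal F_{it}$. ∎

*Corollary 2.* We have $|v_{it}(a)-u_i(a,\nu^i_{-it};\mu_{it})|\le C\epsilon_t$, so Theorem 4 applies. Write

$$\Delta_{ia}(x,\theta)=u_i(a,x_{-i},\theta)-u_i(x,\theta).$$

By martingale convergence of the expected payoff tables, almost surely every limit point $x$ of $f_t$ satisfies $\Delta_{ia}(x;\mu_i)\le0$ for all $i$ and $a$.

Fix a rational profile $y$ and a rational $r>0$. The event $\{\liminf_t|f_t-y|<r\}$ can be read from the sequence $\nu^i_t$, so it belongs to every $\mathcal F_i$. On this event, $\Delta_{ia}(y;\mu_i)\le Cr$. Conditioning on $\bigcap_j\mathcal F_j$ shows that $\Delta_{ia}(y;\mu)\le Cr$ on the same event.

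Outside one null set this holds for all rational $y$ and $r$. For any limit point $x$, let $y\to x$ and $r\to0$ with $|y-x|<r$. Then $\Delta_{ia}(x;\mu)\le0$ for all $i$ and $a$, so $x\in K(\mu)$. Compactness of $\triangle^n$ completes the proof. ∎
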